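# On the non-ergodic convergence rate of the alternating direction method of multipliers: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the two-block convex alternating direction method of multipliers with a proximal term in the first subproblem, He and Yuan bounded the squared weighted length of step $k$ by $1/(k+1)$ times the squared weighted distance from the starting point to a saddle point. This note derives their bound, with the same constant, from one short comparison of two runs of the method. To cover all $k\ge 0$ we assume, as their proof does implicitly, that the starting point satisfies the optimality condition of the second subproblem. Without this assumption, we show that the bound holds for all $k\ge 2$ and can fail for $k=0,1$.

**Keywords.** Alternating direction method of multipliers, non-ergodic convergence rate, monotone operator, separable convex programming.

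## 1 Introduction

The alternating direction method of multipliers (ADM), which goes back to [5, 6], is a standard tool for the problem

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}. \tag{1.1}$$

Here $\theta_1:\Re^{n_1}\to\Re$ and $\theta_2:\Re^{n_2}\to\Re$ are convex, $\mathcal X$ and $\mathcal Y$ are nonempty closed convex sets, $A\in\Re^{m\times n_1}$, $B\in\Re^{m\times n_2}$ and $b\in\Re^m$. Given $\beta>0$ and a symmetric positive semidefinite matrix $G$, we consider the iterates $w^k=(x^k,y^k,\lambda^k)$ of

$$x^{k+1}\in\arg\min_{x\in\mathcal X}\Big\{\theta_1(x)+\frac\beta2\big\|Ax+By^k-b-\tfrac1\beta\lambda^k\big\|^2+\frac12\|x-x^k\|_G^2\Big\}, \tag{1.2a}$$

$$y^{k+1}\in\arg\min_{y\in\mathcal Y}\Big\{\theta_2(y)+\frac\beta2\big\|Ax^{k+1}+By-b-\tfrac1\beta\lambda^k\big\|^2\Big\}, \tag{1.2b}$$

$$\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b). \tag{1.2c}$$

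The minima are assumed to be attained, and any minimizers may be chosen. The classical ADM is the case $G=0$.

After the ergodic analysis in [8], He and Yuan [9, Theorem 5.1] obtained the non-ergodic bound

$$\|w^k-w^{k+1}\|_H^2\le\frac1{k+1}\|w^0-w^*\|_H^2, \tag{1.3}$$

where $w^*$ is any saddle point of the Lagrangian of (1.1) and $H=\operatorname{diag}(G,\beta B^TB,\frac1\beta I_m)$. They state it with no restriction on $w^0$. However, their Lemma 3.1 uses their inequality (3.3) at $k=0$, which says that

$$y^0\ \text{ minimizes }\ \theta_2(y)-(\lambda^0)^TBy\ \text{ over }\ \mathcal Y. \tag{1.4}$$

Every later iterate has this property automatically. We prove (1.3) for all $k\ge0$ under (1.4), and for all $k\ge2$ without it. An example shows that (1.3) can be false for $k=0,1$ when (1.4) is dropped.

The proof in [9] establishes a contraction inequality and the monotonicity of $\|w^k-w^{k+1}\|_H$ separately, using six lemmas, an auxiliary sequence and two further matrices. Deng, Lai, Peng and Yin [3] shortened the monotonicity proof for $G=0$, quoting the contraction inequality from earlier work. Jin [10, Lemmas 2.3 and 2.4] proved both properties from the monotonicity of subdifferentials, for a more general scheme, again by two separate calculations. These are the closest direct proofs that we know.

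Another route, for $G=0$, identifies the ADM with Douglas–Rachford splitting and hence with a proximal point algorithm [4]; see also [11]. One then applies the residual estimate of Brézis and Lions [1, Proposition 8], as in [2]. This gives a bound in a different seminorm, denoted below by $\|\cdot\|_K$. It does not directly give (1.3), since $\|w^0-w^*\|_K^2$ can be twice $\|w^0-w^*\|_H^2$. The sharp proximal point estimate of Gu and Yang [7] can absorb this factor for $k\ge1$, but it is considerably harder to prove.

We borrow from this second route the seminorm $\|\cdot\|_K$ and the classical device of comparing a sequence with a fixed point and with its own shift. Our contribution is to compare two arbitrary runs with $H$ on one side of the inequality and $K$ on the other. One expansion of squares then does the work of both calculations in [9, 10], no factor is lost, and no dual problem or reformulation is needed. The only facts taken as known are the first-order optimality condition and the monotonicity of the subdifferential.

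## 2 Preliminaries

This section fixes the notation and records the optimality conditions.

### 2.1 Notations

Replacing $(A,B,b,\lambda)$ by $(\sqrt\beta A,\sqrt\beta B,\sqrt\beta b,\lambda/\sqrt\beta)$ turns (1.2) into the same scheme with $\beta=1$, and it preserves (1.3) and (1.4). We therefore take $\beta=1$ from now on. For $w=(x,y,\lambda)$, we use the two seminorms

$$\|w\|_H^2=\|x\|_G^2+\|By\|^2+\|\lambda\|^2,\qquad \|w\|_K^2=\|x\|_G^2+\|By+\lambda\|^2, \tag{2.1}$$

where $\|x\|_G^2=x^TGx$.

Let $f_1$ equal $\theta_1$ on $\mathcal X$, let $f_2$ equal $\theta_2$ on $\mathcal Y$, and let both be $+\infty$ elsewhere. Their subdifferentials are monotone: $(u-\bar u)^T(s-\bar s)\ge0$ whenever $s\in\partial f_i(u)$ and $\bar s\in\partial f_i(\bar u)$.

### 2.2 Optimality Characterization of (1.1) and (1.2)

The set $\Omega^*$ of saddle points, which is the solution set of the variational inequality in [9], consists of the points $w^*=(x^*,y^*,\lambda^*)$ with

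$$A^T\lambda^*\in\partial f_1(x^*),\qquad B^T\lambda^*\in\partial f_2(y^*),\qquad Ax^*+By^*=b. \tag{2.2}$$

We assume that $\Omega^*$ is nonempty. Writing the optimality conditions of the subproblems, with (1.2c) substituted into the second one, we can express (1.2) as

$$G(x^k-x^{k+1})+A^T(\lambda^k-Ax^{k+1}-By^k+b)\in\partial f_1(x^{k+1}), \tag{2.3a}$$

$$B^T\lambda^{k+1}\in\partial f_2(y^{k+1}), \tag{2.3b}$$

$$By^{k+1}+\lambda^{k+1}=\lambda^k-Ax^{k+1}+b. \tag{2.3c}$$

We call a sequence satisfying (2.3) for all $k\ge0$ a *run*. If $\{w^k\}$ is a run, so is its shift $\{w^{k+1}\}$. By (2.2), the constant sequence at any $w^*\in\Omega^*$ is a run as well.

Condition (1.4) reads $B^T\lambda^0\in\partial f_2(y^0)$. The shifted run always satisfies it by (2.3b), and the constant run satisfies it by (2.2).

### 2.3 Sketch of Proof

The argument has two steps:

1). to estimate the difference of any two runs (Section 3);

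2). to take the shifted run and the constant run as the second run, and to sum (Section 4).

Section 5 treats starting points that violate (1.4) and is not needed for these steps.

## 3 Comparison

Each of the two subproblems contributes one inequality.

**Lemma 3.1** *Let $\{w^k\}$ and $\{\bar w^k\}$ be runs, and let $\delta^k=w^k-\bar w^k$. Then*

$$\|\delta^k\|_H\le\|\delta^k\|_K,\qquad\forall\,k\ge1, \tag{3.1}$$

$$\|\delta^{k+1}\|_K^2+\|\delta^k-\delta^{k+1}\|_K^2\le\|\delta^k\|_H^2,\qquad\forall\,k\ge0. \tag{3.2}$$

*If both runs satisfy (1.4), then (3.1) also holds for $k=0$.*

**Proof.** Write $\delta^k=(x,y,\lambda)$ and $\delta^{k+1}=(x_+,y_+,\lambda_+)$. By (2.3b), or by (1.4) when $k=0$, the monotonicity of $\partial f_2$ gives

$$\|\delta^k\|_K^2-\|\delta^k\|_H^2=2y^TB^T\lambda\ge0.$$

This is (3.1). Next, (2.3c) gives $By_++\lambda_+=\lambda-Ax_+$, and hence

$$\begin{aligned}
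&\|\delta^k\|_H^2-\|\delta^{k+1}\|_K^2-\|\delta^k-\delta^{k+1}\|_K^2\\
&\quad=\|x\|_G^2-\|x_+\|_G^2-\|x-x_+\|_G^2+\|By\|^2+\|\lambda\|^2-\|\lambda-Ax_+\|^2-\|Ax_++By\|^2\\
&\quad=2x_+^T\big\{G(x-x_+)+A^T(\lambda-Ax_+-By)\big\}.
\end{aligned}$$

The vector in braces is the difference of the subgradients (2.3a) of the two runs. The last expression is therefore non-negative by the monotonicity of $\partial f_1$, which proves (3.2). $\square$

## 4 Non-ergodic Convergence Rate

Fix $w^*\in\Omega^*$ and set

$$d^k=w^k-w^{k+1},\qquad e^k=w^k-w^*.$$

Both sequences are differences of two runs, and $e^k-e^{k+1}=d^k$.

**Theorem 4.1** *Let $\{w^k\}$ be generated by (1.2) from a point satisfying (1.4). Then (1.3) holds for all $k\ge0$ and all $w^*\in\Omega^*$.*

**Proof.** Lemma 3.1, applied to $\{d^i\}$ and to $\{e^i\}$, gives for all $i\ge0$

$$\|d^{i+1}\|_K\le\|d^i\|_H\le\|d^i\|_K\qquad\text{and}\qquad\|d^i\|_K^2\le\|e^i\|_H^2-\|e^{i+1}\|_H^2.$$

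Therefore

$$(k+1)\|d^k\|_H^2\le\sum_{i=0}^k\|d^i\|_K^2\le\|e^0\|_H^2.\qquad\square$$

This completes the proof of the He–Yuan bound. The first display of the proof also contains their contraction and monotonicity results [9, Theorems 3.1 and 4.1].

## 5 Arbitrary Starting Point

We now drop (1.4). The following example shows that the first two cases of (1.3) are then lost.

**Example 5.1** Consider $\min\{|y|\mid x+y=0,\ x,y\in\Re\}$, whose only saddle point is $w^*=0$. Take $\beta=1$, $G=\frac13$ and $w^0=(0,1,0)$, so that $\|e^0\|_H^2=1$. The scheme (1.2) gives

$$w^1=\big(-\tfrac34,\,0,\,\tfrac34\big),\qquad w^2=\big(\tfrac38,\,0,\,\tfrac38\big).$$

Thus $\|d^0\|_H^2=\frac74>1$ and $\|d^1\|_H^2=\frac9{16}>\frac12$, and (1.3) fails for $k=0$ and $k=1$. It also fails with $G=0$, where $w^1=(-1,0,1)$, $w^2=(1,0,0)$, and the two values are $2$ and $1$.

All other cases survive, with a slightly better constant. The additional estimate needed, (5.2) below, is the two-step case of the bound in [7], and we prove it directly.

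**Theorem 5.1** *Let $\{w^k\}$ be generated by (1.2) from any starting point. Then*

$$\|w^k-w^{k+1}\|_H^2\le\frac1{k+2}\|w^0-w^*\|_H^2,\qquad\forall\,k\ge2,\ \ \forall\,w^*\in\Omega^*.$$

**Proof.** For $\delta\in\{d,e\}$ and $i\ge1$, combining (3.1) and (3.2) gives

$$\|\delta^{i+1}\|_K^2+\|\delta^i-\delta^{i+1}\|_K^2\le\|\delta^i\|_K^2. \tag{5.1}$$

Equivalently, $\langle\delta^{i+1},\delta^i-\delta^{i+1}\rangle_K\ge0$, where $\langle\cdot,\cdot\rangle_K$ is the symmetric bilinear form of $\|\cdot\|_K^2$. Use this for $\delta=e$ with $i=k$, and for $\delta=d$ with $i=k-1$. Adding the two inequalities shows that $v=e^{k+1}+d^{k-1}-d^k$ satisfies $\langle v,d^k\rangle_K\ge0$. Since $e^{k-1}=v+2d^k$, it follows that

$$\|e^{k-1}\|_K^2\ge4\|d^k\|_K^2. \tag{5.2}$$

By (5.1), $\|d^i\|_K$ is non-increasing for $i\ge1$. Using (3.2) at index $0$, then (5.1) for $\delta=e$, and then (5.2), we obtain

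$$\|e^0\|_H^2\ge\|e^1\|_K^2\ge\sum_{i=1}^{k-2}\|d^i\|_K^2+\|e^{k-1}\|_K^2\ge(k+2)\|d^k\|_K^2,$$

where the sum is empty for $k=2$. Finally, $\|d^k\|_K\ge\|d^k\|_H$ by (3.1). $\square$

If $\|w^k-w^{k+1}\|_H=0$, then (2.3) reduces to (2.2) at $w^{k+1}$, so this quantity is an optimality residual. Let $D=\inf\{\|w^0-w^*\|_H\mid w^*\in\Omega^*\}$ and $\epsilon>0$. By Theorems 4.1 and 5.1, we have $\|w^k-w^{k+1}\|_H^2\le\epsilon$ whenever $k+1\ge D^2/\epsilon$, provided that either (1.4) holds or $k\ge2$.
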